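# The Value of Distant Observations in Estimating a Density at a Point

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations in $\mathbb R^d$ with unknown density $f$, and that $f(0)$ is to be estimated. Write $V(\varepsilon)$ for the estimators, randomized or not, which use only the observations in the window $|x|<\varepsilon$. Thus $V(\infty)$ contains all estimators.

Weiss and Wolfowitz [1] proved their efficiency theorem against competitors in $V(\varepsilon_n)$ (their Assumption I) with $\varepsilon_n=n^{-\alpha}$ (their Assumption II). They asked for the removal of both assumptions, and suspected that more could be got from the observations outside the window.

For their classes of densities, and for worst-case risk, we determine exactly which windows are harmless. If the window is a fixed multiple of the optimal bandwidth, every estimator based on it, linear or not, can be strictly improved for all concentration probabilities at once. If the multiple tends to infinity, however slowly, nothing is lost. The cost of a fixed multiple decreases faster than every power of that multiple.

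We first describe the classes. Fix an integer $k\ge0$, a number $s=k+a$ with $0<a\le1$, and an open ball $I$ centered at $0$. The class $W_k$ consists of the densities $f$ which are $k$ times differentiable in $I$ and satisfy the following conditions:

(1.1) $a_1\le f(0)\le a_1'$, and the derivatives of orders $2,\dots,k$ at $0$ are bounded by given positive constants;

(1.2) $|f(x)-p_f(x)|\le L|x|^s$ in $I$, where $p_f$ is the Taylor polynomial of degree $k$ at $0$.

We assume throughout that $L>0$, $0<a_1<a_1'$ and $a_1'\operatorname{vol}(I)<1$. For $d=1$ and $k=1,2,3$ these are the classes of [1]. Our estimators may depend on the constants of the class. The optimal bandwidth and the optimal accuracy have the orders

$$b_n=\left(\frac{a_1'}{nL^2}\right)^{1/(2s+d)},\qquad \psi_n=Lb_n^s .$$

A *loss* is a nondecreasing, left-continuous function $w:[0,\infty)\to[0,\infty)$ of at most polynomial growth which is not constant on $(0,\infty)$. For a sequence $T=\{T_n\}$ put

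$$\rho(T,w)=\limsup_{n\to\infty}\ \sup_{f\in W_k}E_f\,w\big(|T_n-f(0)|/\psi_n\big).\tag{1.3}$$

The indicator of $(r,\infty)$ gives the concentration criterion of [1], and $w(t)=t^2$ gives mean square error.

**Theorem 1.** *Let $0<R<R'<\infty$, and let $T_n\in V(Rb_n)$ for infinitely many $n$. There are estimators $T_n'\in V(R'b_n)$ such that, for every loss $w$, $\rho(T',w)$ is finite and*

$$\rho(T',w)\le\rho(T,w)-\gamma .$$

*Here $\gamma=\gamma(R,R',w)>0$ does not depend on $T$. If $R\ge1$ and $R'=2R$, then $\gamma\ge\exp(-C_wR^{2s+d})$.*

**Theorem 2.** *Let $T$ be any sequence of estimators.*

*(a) For each sufficiently large $R$ there are $T_n'\in V(Rb_n)$ such that, for every loss $w$,*

$$\rho(T',w)\le\rho(T,w)+C_w\exp(-c\log^2R).$$

*(b) If $n\varepsilon_n^{2s+d}\to\infty$, there are $T_n'\in V(\varepsilon_n)$ such that $\rho(T',w)\le\rho(T,w)$ for every loss $w$.*

Let $M_n(\varepsilon,w)$ be the infimum over $V(\varepsilon)$ of the supremum in (1.3).

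**Corollary.** *For every loss $w$ and $0<R\le\infty$, the limit $v_R(w)=\lim M_n(Rb_n,w)$ exists and is strictly decreasing in $R$. There are estimators $T_n\in V(\varepsilon_n)$ with $\rho(T,w)=v_\infty(w)$ if and only if $n\varepsilon_n^{2s+d}\to\infty$.*

For the first class of [1], the cost of a window is a stretched exponential in $R^{2s+1}$, which is proportional to $n\varepsilon_n^{2s+1}$.

**Theorem 3.** *Let $d=k=1$. For every loss $w$ and all sufficiently large $R$,*

$$\exp(-C_wR^{s+1})\le v_R(w)-v_\infty(w)\le C_w\exp\big(-cR^{(2s+1)/10}\big).$$

The letters $c,C$ denote positive constants, not always the same, which depend only on $d,k,s$. A subscript $w$ allows dependence on the loss. We write $B_R=\{|x|<R\}$, $\mathcal P$ for the polynomials of degree at most $k$, and $N$ for a standard normal variable. The norm of a signed measure is its total variation. Earlier work is discussed in Remarks 2 and 3.

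## 2. The Limit Problem

Let $F$ be the set of measurable functions of bounded support of the form

$$\varphi=p+g,\qquad p\in\mathcal P,\quad |g(x)|\le|x|^s\ \text{ on }\mathbb R^d .$$

Every function of this form on $B_R$ extends to a member of $F$: continue it by $p$ to a radius beyond which $|p|\le|x|^s$, and then by zero.

One observes $Y$, the sum of $\varphi$ and standard white noise. That is, the variables $Y(e)$, $e\in L_2$, are jointly normal with means $\langle e,\varphi\rangle$ and covariances $\langle e,e'\rangle$. Call the law $Q_\varphi$. For a randomized estimator $S$ put

$$\mathcal R(S,w)=\sup_{\varphi\in F}E_\varphi\, w(|S-p(0)|).$$

We say that $S$ *has window $R$* if it uses $Y$ only on $B_R$. We define $v_R(w)$ as the infimum of $\mathcal R(S,w)$ over such $S$, and shall show that it is the limit in the Corollary.

**Lemma 1.** *Let $0<R\le\infty$ and let $T_n\in V(Rb_n)$ along a subsequence. There is an $S$ with window $R$ such that $\mathcal R(S,w)\le\rho(T,w)$ for every loss. The upper limit in $\rho$ may be taken along that subsequence.*

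*Proof.* Put $\beta_n=a_1'-\psi_n^{1/2}$. For smooth $\varphi\in F$ let

$$f_{n,\varphi}(x)=\beta_n+\psi_n\varphi(x/b_n),\qquad x\in I,$$

and spread the remaining mass uniformly on a fixed set outside $I$. Since $\psi_nb_n^{-k}\to0$, this density is in $W_k$ for large $n$.

Replace each observation outside the window by a dummy symbol. We have $nb_n^d\psi_n^2=a_1'$, and the mass moved is $O(\psi_nb_n^d)=o(n^{-1/2})$. A Taylor expansion therefore shows that, under $f_{n,0}$, the log likelihood ratio of $f_{n,\varphi}$ is

$$\Delta_n(\varphi1_{B_R})-\tfrac12\|\varphi1_{B_R}\|_2^2+o_p(1).$$

Here $\Delta_n(e)$ is the centered sum of the variables $(\psi_n/\beta_n)\,e(X_i/b_n)1_I(X_i)$. The process $\Delta_n$ converges to white noise, and $\operatorname{Var}\Delta_n(e)\le(1+o(1))\|e\|_2^2$.

Take an orthonormal basis $(e_i)$ of $L_2(B_R)$. Regard $(T_n-\beta_n)/\psi_n$ as an element of $[-\infty,\infty]$. Along a further subsequence it converges in law under $f_{n,0}$, jointly with all the $\Delta_n(e_i)$. The limit defines a randomized estimator $S$ with window $R$. By Le Cam's third lemma [2, Chapter 6], the limit law under $f_{n,\varphi}$ is the law of $S$ under $Q_\varphi$.

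Since $w(|\cdot|)$ is lower semicontinuous, the risk of $S$ at each smooth $\varphi$ is at most $\rho(T,w)$. Replacing infinite values of $S$ by zero does not increase the risk. Finally, every member of $F$ is an $L_2$ limit of smooth members with the same $p$, and $Q_\varphi$ is continuous in total variation. The bound thus extends to $F$, first for $w\wedge M$ and then for $w$. ∎

Now let $R<\infty$. Let $q_R$ vanish outside $B_R$, agree on $B_R$ with a member of $\mathcal P$, and satisfy $\langle q_R,p\rangle=p(0)$ for all $p\in\mathcal P$. Then $Y(q_R)$ is the least squares estimator of $p(0)$. By scaling, its variance and maximal bias are

$$\sigma_R^2=q_R(0)=\sigma_1^2R^{-d},\qquad \mu_R=\int|q_R(x)|\,|x|^s\,dx=\mu_1R^s .$$

On $B_R$ write $Y=U+V$, where $U\in\mathcal P$ is the least squares polynomial and $V$ is the residual. These are independent, $U(0)=Y(q_R)$, and the law of $V$ does not depend on $p$.

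Suppose that $S=Y(q_R)+\tau$, where $\tau$ is a randomized function of $V$. Given $\tau$, the risk of $S$ is

$$H_R\big(\langle q_R,g\rangle+\tau\big),\qquad H_R(x)=E\,w(|x+\sigma_RN|).\tag{2.1}$$

The function $H_R$ is continuous, even, and nondecreasing in $|x|$. Also $|\langle q_R,g\rangle|\le\mu_R$. Hence:

(2.2) *Truncating $\tau$ to $[-\mu_R,\mu_R]$ does not increase the risk, for any $\varphi$ or $w$.*

We call $S$ *reduced* if it has the above form with $|\tau|\le\mu_R$.

**Lemma 2.** *For each $S$ with window $R<\infty$ there is a reduced $S'$ with window $R$ such that $\mathcal R(S',w)\le\mathcal R(S,w)$ for every loss.*

*Proof.* This is the Hunt–Stein argument. Let $y$ be an independent Gaussian polynomial whose covariance is $m^2$ times the identity in the norm of $L_2(B_R)$. The estimator $S(Y+y)-y(0)$ has maximal risk at most $\mathcal R(S,w)$. With $z=U+y$, it equals

$$U(0)+S(V+z)-z(0).$$

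For fixed $\varphi$, replacing $z$ by $y$ changes the law of $(U,V,z)$ by $O(1/m)$ in total variation. Make this replacement and apply (2.2). We obtain reduced estimators $U(0)+\tau_m$ whose risk at $\varphi$ for $w\wedge M$ is at most $\mathcal R(S,w)+O(M/m)$.

Take a weak limit point $(V,\tau)$ of the laws of $(V,\tau_m)$ under $\varphi=0$. The law of $V$ under any other $\varphi$ is absolutely continuous with respect to this fixed first marginal. By (2.1), the risks therefore converge to those of $S'=U(0)+\tau$. Let $M\to\infty$. ∎

**Lemma 3.** *For each reduced $S$ with window $R$ there are $T_n\in V(Rb_n)$ such that*

$$\sup_{f\in W_k}E_f\,w(|T_n-f(0)|/\psi_n)\le\mathcal R(S,w)+o(1).$$

*For each $q$, this holds uniformly over the losses with $w(t)\le q(1+t)^q$.*

*Proof.* Let $e_1,e_2,\dots$ be an orthonormal basis of bounded functions for the orthogonal complement of $\mathcal P$ in $L_2(B_R)$. Let $\upsilon$ be the uniform variable which randomizes $S$. Approximate $\tau$ in $Q_0$-probability by continuous functions $\tau_m(Y(e_1),\dots,Y(e_m),\upsilon)$ bounded by $\mu_R$. The approximation is uniform in $g$, because the likelihood ratios of $V$ have bounded second moments.

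Let $\bar f_n$ be the fraction of observations in the window, divided by its volume. With an independent white noise $Y'$, put

$$Y_n(e)=\frac1{n\psi_nb_n^d}\sum_ie(X_i/b_n)+(1-\bar f_n/a_1')_+^{1/2}\,Y'(e),$$

$$T_n=\psi_n\big[Y_n(q_R)+\tau_m(Y_n(e_1),\dots,Y_n(e_m),\upsilon)\big].$$

The mean of $Y_n(e)$ is $\langle e,\varphi_n\rangle$, where $\varphi_n(x)=f(b_nx)/\psi_n$. By (1.2), $\varphi_n$ agrees on $B_R$ with a member of $F$.

When $k\ge1$, conditions (1.1), (1.2) and $f\ge0$ bound the gradient at $0$. So, for every $k$, $f(b_nx)-f(0)\to0$ uniformly in $x\in B_R$ and $f\in W_k$. By Lyapunov's theorem the centered variables $Y_n(e)$ converge jointly to white noise, uniformly in $f$. By Rosenthal's inequality they have bounded moments of all orders.

The errors of reduced estimators have densities bounded by $1/\sigma_R$. Thus, if $m=m_n\to\infty$ slowly enough, the distribution function of $(T_n-f(0))/\psi_n$ differs uniformly by $o(1)$ from that of $S-\varphi_n(0)$ under $\varphi_n$. Both errors have bounded moments of all orders. Integrating their tail probabilities against $dw$ proves the lemma. ∎

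## 3. The Case of a Bounded Window

We prove Theorem 1. By Lemmas 1 and 2 there is a reduced $S=Y(q_R)+\tau$ with $\mathcal R(S,w)\le\rho(T,w)$ for all losses. Regard it as an estimator with window $R'$:

$$S=Y(q_{R'})+t,\qquad t=Y(q_R-q_{R'})+\tau .$$

The function $q_R-q_{R'}$ is orthogonal to $\mathcal P$. So are the functions $e_i$, extended by zero. Hence $t$ is a randomized function of the residual on $B_{R'}$. Truncate it to $[-\mu_{R'},\mu_{R'}]$, and call the resulting reduced estimator $S'$. By (2.1), the conditional risk given $t$ never increases.

The truncation is active with a probability bounded away from zero. Indeed, $Y(q_R-q_{R'})$ is normal, with variance $\sigma_R^2-\sigma_{R'}^2>0$ and mean at most $\mu_R+\mu_{R'}$ in absolute value. Since $|\tau|\le\mu_R$, for every $\varphi$,

$$P_\varphi\{t\ge\mu_{R'}+1\}\ge P\left\{N\ge\frac{2\mu_R+2\mu_{R'}+1}{(\sigma_R^2-\sigma_{R'}^2)^{1/2}}\right\}.\tag{3.1}$$

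On this event the conditional risk decreases by at least

$$\min_{0\le x\le2\mu_{R'}}\big[H_{R'}(x+1)-H_{R'}(x)\big].\tag{3.2}$$

Writing $\sigma=\sigma_{R'}$, we have for $x>0$

$$H_{R'}'(x)=\int_0^\infty\frac{e^{-(r-x)^2/2\sigma^2}}{\sigma\sqrt{2\pi}}\big(1-e^{-2rx/\sigma^2}\big)\,dw(r)>0.\tag{3.3}$$

Let $\gamma>0$ be the product of (3.2) and the right member of (3.1). Then

$$\mathcal R(S',w)\le\mathcal R(S,w)-\gamma,\tag{3.4}$$

and Lemma 3 supplies $T'$.

Finally let $R\ge1$ and $R'=2R$. The measure $dw$ charges a compact subinterval of $(0,\infty)$. Hence (3.3) is at least $\exp(-C_wR^{2s+d})$ for $1/2\le x\le2\mu_{R'}+1$. The right member of (3.1) has a lower bound of the same form. This proves Theorem 1. ∎

**Remark 1.** For kernel estimators the improvement is explicit. Let $T_n$ have bandwidth $b_n$ and a bounded kernel $K$, supported in $B_R$, with $\langle K,p\rangle=p(0)$ on $\mathcal P$. Let $\tilde T_n$ use the kernel $q_{R'}$ instead. Define $T_n'$ as the point nearest to $T_n$ in

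$$[\tilde T_n-\mu_{R'}\psi_n,\ \tilde T_n+\mu_{R'}\psi_n].$$

The interval allows for the bias of $\tilde T_n$, but makes no allowance for its variance. The argument above applies with $t=Y(K-q_{R'})$, at any noise level. The central limit theorem then gives, for every $r>0$,

$$\liminf_n\ \inf_{f\in W_k}\Big[P_f\{|T_n'-f(0)|\le r\psi_n\}-P_f\{|T_n-f(0)|\le r\psi_n\}\Big]>0 .$$

Here, then, the improvement holds at every density of the class.

## 4. The Case of a Wide Window

To imitate an arbitrary estimator we shall manufacture the data outside $B_R$ from a pilot estimate of $p$. The pilot must be independent of the data that are kept. Making it so adds noise to those data, and the noise can push their mean out of $F$.

We cancel this defect by a correction which is needed only with small probability. The correction requires a second pilot, taken nearer the origin. The defect caused by that pilot is corrected in the same way, and so on. The small probabilities multiply.

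Let $Z_1,\dots,Z_J$ be disjoint subsets of $B_R$ of positive measure, and let $Z_{J+1}$ be the complement of $B_R$. Write $\|\cdot\|_j$ for the norm of $L_2(Z_j)$, and $\Pi_j$ for the least squares polynomial on $Z_j$. Suppose that numbers $0<\Xi\le\Theta$ satisfy the following for $1\le j\le J$:

(4.1) $|\Pi_jg+y+y'|\le|x|^s$ on $Z_{j+1}$, whenever $|g|\le|x|^s$ and $y,y'\in\mathcal P$ with $\|y\|_j\le\Xi$, $\|y'\|_{j+1}\le\Xi$. (For $j=J$ this forces $y'=0$.)

(4.2) $\big\||x|^s\big\|_j\le\Theta$.

**Lemma 4.** *There is a constant $C_1$ with the following property. Let $m\ge2$ be an integer with*

$$\lambda=C_1m^5\Theta^2/\Xi^4\le1/2 .$$

*Then from $Y$ on $B_R$ one can generate a process $\tilde Y$ on $\mathbb R^d$ whose law, for each $\varphi=p+g\in F$, has the form $G+D$. Here $G$ is a nonnegative mixture of laws $Q_\chi$ with $\chi\in F$ and $\chi(0)=p(0)$, and*

$$\|D\|\le2\lambda^{J-1}+Ce^{-m}.$$

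*Proof.* Call a function $\chi$ *admissible* on a set if $|\chi-p|\le|x|^s$ there. Call a finite measure *good* if it is a nonnegative mixture of laws of the process on that set with admissible means. Products of good measures on disjoint sets are good.

A standard Gaussian polynomial for the norm $\|\cdot\|_j$ will be denoted by $\xi$ or $\xi_j$. Choose $C_0\ge1$ so that $P\{\|\xi\|_j>C_0\sqrt m\}\le e^{-m}$ for all $m\ge1$. Put

$$\kappa=\frac{\Xi}{2C_0\sqrt m},\qquad\eta=\kappa^{-2},\qquad u_*=\frac{\sqrt m}{10\,\Theta}.$$

If $C_1$ is large, the hypothesis gives $\kappa\ge1$ and $u_*\le1$.

*Step 1. Splitting.* On $Z_j$, with an independent $\xi_j$, form

$$Y_j^+=Y+\xi_j/\kappa,\qquad\hat p_j=\Pi_jY-\kappa\xi_j .$$

These are jointly Gaussian and uncorrelated, hence independent. Moreover $\hat p_j-p-\Pi_jg$ is distributed as $(1+\kappa^2)^{1/2}\xi_j$. Its norm exceeds $\Xi$ with probability at most $e^{-m}$.

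Fix $2\le j\le J$, and for the moment restrict all laws to $Z_j$. Define

$$M(u,t)=E\,Q_{\varphi+u(\hat p_{j-1}-\varphi)+\sqrt t\,\xi},$$

the expectation being over independent $\hat p_{j-1}$ and $\xi$. Thus $M(0,0)=Q_\varphi$, and $M(0,\eta)$ is the law of $Y_j^+$. For $0\le u\le1$ and $t\ge\eta$, a process with law $M(u,t)$ can be generated without knowing $\varphi$:

$$(1-u)Y_j^++u\hat p_{j-1}+(2u-u^2)^{1/2}\,Y'+\big(t-(1-u)^2\eta\big)^{1/2}\xi,\tag{4.3}$$

where $Y'$ is fresh white noise.

For $u>0$ the mean in $M(u,t)$ is $(1-u)\varphi+u(\hat p_{j-1}+\sqrt t\,\xi/u)$. By (4.1):

(4.4) If $t\le4u^2\kappa^2$, then $\hat p_{j-1}+\sqrt t\,\xi/u$ is admissible on $Z_j$, except with probability at most $2e^{-m}$. So, by convexity, is the mean in $M(u,t)$.

*Step 2. Extrapolation.* Let $u_0,\dots,u_m$ be the extremal points of the Chebyshev polynomial of degree $m$ for the interval $[u_*/m^2,u_*]$. Let $c_i$ be the Lagrange weights which give the value at $0$ of a polynomial of degree at most $m$ from its values at these nodes. The weights alternate in sign. So $\sum|c_i|$ is the modulus of that Chebyshev polynomial at $0$:

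$$\sum_i|c_i|=\cosh\Big(m\log\frac{m+1}{m-1}\Big)\le5 .$$

By the $L_2$ norm of the Hermite polynomials, the derivative of order $m+1$ of $u\mapsto Q_{\chi+uh}$ has norm at most $\|h\|_j^{m+1}\sqrt{(m+1)!}$. If $\|h\|_j\le2\Theta$, the Taylor remainder on $[0,u_*]$ is therefore at most $(\sqrt e/5)^{m+1}\le e^{-m}$. Hence, for any $\chi$,

$$\Big\|Q_\chi-\sum_ic_iQ_{\chi+u_ih}\Big\|\le5e^{-m}.$$

Take $h=\hat p_{j-1}+\kappa\xi-\varphi$. By (4.2) and (4.4), $\|h\|_j\le2\Theta$ except with probability at most $2e^{-m}$. Apply the last inequality with $\chi=\varphi$, and again with $\chi=\varphi+\sqrt\eta\,\xi'$ for an independent copy $\xi'$. Take expectations and subtract. With $t_i=u_i^2\kappa^2$, we get

$$M(0,\eta)=Q_\varphi+\sum_ic_i\big[M(u_i,t_i+\eta)-M(u_i,t_i)\big]+O(e^{-m}).\tag{4.5}$$

*Step 3. Restoring positivity.* Let $\nu_t$ be the density of $\sqrt t\,\xi$ on $\mathcal P$. Differentiation with respect to the variance shows that

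$$|\nu_{t+\eta}-\nu_t|\le C_2(\eta/t)\,\nu_{4t}\qquad(\eta\le t).$$

Now

$$\eta/t_i\le m^4u_*^{-2}\kappa^{-4}\le Cm^5\Theta^2/\Xi^4 .$$

Put $\pi_i=C_2|c_i|\eta/t_i$ and $\pi=\sum\pi_i$. If $C_1$ is large, then $\eta\le t_i$ and $2\pi\le\lambda$. Define a measure of mass $\pi$ by

$$K_j=\sum_i\pi_iM(u_i,4t_i).$$

Add it to (4.5). In the $i$th term, the mixing density of the polynomial noise becomes

$$c_i(\nu_{t_i+\eta}-\nu_{t_i})+\pi_i\nu_{4t_i},$$

which lies between $0$ and $2\pi_i\nu_{4t_i}$. By (4.4) it follows that

$$M(0,\eta)+K_j=Q_\varphi+\text{a good measure}+O(e^{-m}).\tag{4.6}$$

Also, $K_j$ is good apart from a part of mass at most $2\pi e^{-m}$.

*Step 4. Iteration.* Draw independent labels $i_2,\dots,i_J$. Each equals $i$ with probability $\pi_i$, and equals "stop" with probability $1-\pi$. Set $i_1=$ stop, and let $j_0$ be the largest index labelled stop. Define $\tilde Y$ on $Z_j$, $j\le J$, to be

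- $Y$, if $j<j_0$;
- $Y_j^+$, if $j=j_0$;
- the process (4.3) with $(u,t)=(u_{i_j},4t_{i_j})$, if $j>j_0$.

On the rest of $B_R$ put $\tilde Y=Y$.

Outside $B_R$ let $\tilde Y$ be fresh white noise plus $\hat p_J$, the polynomial being cut off at a finite radius chosen as follows. Except with probability $e^{-m}$, $\hat p_J$ is admissible outside $B_R$. Then $|\hat p_J-p|\le CR^{s-k}|x|^k$ there, by equivalence of norms on $\mathcal P$. Cut off at a radius beyond which $|\hat p_J|+CR^{s-k}|x|^k\le|x|^s$. This radius depends only on the data, and the cut-off function is still admissible.

Each $\hat p_j$ is used only on $Z_{j+1}$. By Step 1, the pieces of $\tilde Y$ are therefore independent given the labels.

Let $E_j$ be the law of $Y$ on $Z_1\cup\dots\cup Z_j$. Let $A_j$ be the law on that union of the above construction, started at $j$ in place of $J$. Conditioning on $i_j$ gives

$$A_j=(1-\pi)\,E_{j-1}\otimes M(0,\eta)+A_{j-1}\otimes K_j .$$

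We show by induction that $A_j=(1-\pi)E_j+G_j+D_j$, with $G_j$ good and $D_j$ small. Start with $G_1=0$ and $\|D_1\|\le2$. Substitution gives

$$A_j=(1-\pi)\,E_{j-1}\otimes\big(M(0,\eta)+K_j\big)+G_{j-1}\otimes K_j+D_{j-1}\otimes K_j .$$

The mass of $G_{j-1}$ is at most $1+\|D_{j-1}\|$. By Step 3 we obtain the required form, with

$$\|D_j\|\le\pi\|D_{j-1}\|+2\pi e^{-m}\big(1+\|D_{j-1}\|\big)+Ce^{-m}\le\lambda\|D_{j-1}\|+Ce^{-m}.$$

Hence $\|D_J\|\le2\lambda^{J-1}+Ce^{-m}$. Since $E_J$ is good, adjoining the remaining pieces of $\tilde Y$ completes the proof. ∎

*Proof of Theorem 2.* For a constant $\beta>2$ take

$$r_j=R\beta^{\,j-J-1},\qquad Z_j=\{r_j\le|x|<2r_j\}\quad(j\le J),$$

with $J$ the largest integer for which $r_1\ge R^{3/4}$. By scaling and equivalence of norms, every $y\in\mathcal P$ satisfies

$$|y(x)|\le Cr_j^{-d/2}\|y\|_j\,(|x|/r_j)^k\qquad(|x|\ge r_j).$$

In particular $|\Pi_jg|\le C\beta^{-a}|x|^s$ for $|x|\ge r_{j+1}$. Fix $\beta$ so that this is at most $|x|^s/3$. Then (4.1) and (4.2) hold with

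$$\Xi=c\,r_1^{s+d/2},\qquad\Theta=CR^{s+d/2}.$$

Take $m=\lceil\log^2R\rceil$. For large $R$ we have $\lambda\le R^{-(2s+d)/4}$ and $J\ge c\log R$. Lemma 4 gives

$$\|D\|\le\delta_R:=C\exp(-c\log^2R).$$

Let $S$ be any estimator in the limit problem. Then $S(\tilde Y)$ has window $R$, and its maximal risk for $w\wedge M$ is at most $\mathcal R(S,w)+2M\delta_R$. Replace it by a reduced estimator $S_R$, as in Lemma 2; this choice does not depend on $w$.

The error of $S_R$ is at most $2\mu_R+\sigma_R|N|$ in absolute value. Taking $M=w(2\mu_R+R^s)$, we obtain

$$\mathcal R(S_R,w)\le\mathcal R(S,w)+C_wR^{C_w}\big(\delta_R+e^{-cR^{2s+d}}\big).\tag{4.7}$$

The power of $R$ is absorbed by decreasing $c$ in $\delta_R$. Lemmas 1 and 3 now give (a).

For (b), apply Lemma 3 to $S_R$ for each large integer $R$. For $n\ge n_R$ its error term is at most $1/R$, for all losses with $w(t)\le R(1+t)^R$. Use these estimators with $R=R_n\to\infty$ so slowly that $n\ge n_{R_n}$ and $R_nb_n\le\varepsilon_n$. ∎

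*Proof of the Corollary.* Apply Lemma 1 to nearly minimax estimators, along a subsequence which attains the lower limit. This gives $\liminf M_n(Rb_n,w)\ge v_R(w)$. For finite $R$, Lemmas 2 and 3 give $\limsup M_n(Rb_n,w)\le v_R(w)$. By (4.7), $v_R\to v_\infty$, so this also holds for $R=\infty$. Strict monotonicity follows from (3.4).

If $n\varepsilon_n^{2s+d}\to\infty$, apply Theorem 2(b) to estimators whose maximal risk is within $1/n$ of $M_n(\infty,w)$. Otherwise Theorem 1 strictly improves every sequence in $V(\varepsilon_n)$. ∎

## 5. The Case $W_1$

We prove Theorem 3, so $d=k=1$ and $1<s\le2$. Replace $Y$ by its even part plus the odd part of an independent white noise. This removes the linear term and preserves the bound on $g$. We may thus work with means $\theta+g$, where $\theta=p(0)$.

*The upper bound.* Apply Lemma 4 with $\mathcal P$ consisting of the constants; its proof used only that the degree is less than $s$. Thin annuli now suffice:

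$$r_j=\frac R2+\frac{(j-1)R}{2J},\qquad Z_j=\Big\{r_j\le|x|<r_j+\frac R{4J}\Big\}\quad(j\le J).$$

Here $\Pi_jg$ is an average of $g$. On $Z_{j+1}$, the function $|x|^s$ exceeds its supremum over $Z_j$ by at least $cR^s/J$. So (4.1) and (4.2) hold with

$$\Xi=cR^{s+1/2}J^{-3/2},\qquad\Theta=CR^{s+1/2}J^{-1/2}.$$

This gives $\lambda\le Cm^5J^5R^{-(2s+1)}$. Take $m=J=\lfloor cR^{(2s+1)/10}\rfloor$, with $c$ so small that $\lambda\le1/2$. Then (4.7) holds with $\delta_R=C2^{-J}$, which proves the upper bound.

*The lower bound.* Constants may now depend on $w$. Let $v^*=\mathcal R(Y(q_1),w)$, and note that $v_R<v^*<\sup w$ for $R>1$. Let $S$ be any reduced estimator with window $R$ and $\mathcal R(S,w)=v\le v^*$. It suffices to construct an estimator with maximal risk at most $v-\exp(-CR^{s+1})$.

Choose $r_0>0$ and $u\ge2r_0+2$ with $w(u-r_0)>w(r_0)$. We first claim that, for all means $\theta+g$,

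$$P\{|S-\theta+u|\le r_0\}\ge e^{-CR}.\tag{5.1}$$

Since $v^*<\sup w$, Markov's inequality gives $P\{|S-\theta|\le C\}\ge c$. So $S-\theta$ falls with probability at least $c'>0$ in some interval $E$ of length $2r_0$, at bounded distance from $0$. Adding a constant $t$ to the data adds $t$ to $S$. On $B_R$, the likelihood ratio for this shift has second moment $e^{2Rt^2}$. By Schwarz's inequality,

$$c'^{\,2}\le e^{2Rt^2}\,P\{S-\theta\in E+t\}.$$

Choosing $t$ so that $E+t$ is centered at $-u$ proves (5.1).

Put $J=\lceil R^{s/2}\rceil$ and $l=R/J$. Define new blocks and bounds by

$$Z_j=\{(j-1)l\le|x|<jl\},\qquad\omega_j=(jl)^s\qquad(1\le j\le J+1).$$

The average $\bar Y_j$ of $Y$ on $Z_j$ is normal, with mean $\theta+\bar g_j$ and variance $1/(2l)$, where $|\bar g_j|\le\omega_j$. Call block $j$ *tight* for $g$ if $j=1$, or if $j\ge2$ and $|\bar g_j|>((j-2)l)^s$. For a tight block,

$$|\bar g_j|\ge\omega_j-\Delta,\qquad\Delta=ClR^{s-1}.\tag{5.2}$$

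For each $j\le J+1$ build a process on $B_R$ which does not use block $j$. On $Z_i$ with $i<j$, keep $Y$. On $Z_i$ with $j\le i\le J$, use the constant $\bar Y_{i+1}$ plus fresh white noise from which its average has been removed. The latter is a white noise with mean $\theta+\bar g_{i+1}$.

Let $S_j$ be $S$ applied to this process, and let $e_j=S_j-\theta$. Then $e_j$ is independent of $\bar Y_j$. Since $S$ is reduced, for all $g$ and $j$,

$$E\,w(|e_j|+u)\le B:=R^C .\tag{5.3}$$

Let $j(g)$ be the last tight block. For $j\ge j(g)$ the new process has a mean within $|x|^s$ of $\theta$. For these $j$, the estimator $S_j$ has risk at most $v$ and satisfies (5.1).

We now use the spare block. For a threshold $z$ chosen below, put

$$S_j'=S_j+u\,1\{\bar Y_j-S_j>\omega_j+z\}-u\,1\{\bar Y_j-S_j<-\omega_j-z\}.$$

The reduction in risk is the sum of two terms, one for each correction. Put $x=\bar g_j-\omega_j\le0$ and $\Psi(t)=P\{N>\sqrt{2l}\,(z-t)\}$. The first term is

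$$E\Big[\big(w(|e_j|)-w(|e_j+u|)\big)\,\Psi(x-e_j)\Big].$$

The difference of losses is nonnegative when $e_j\le-u/2$. It is at least a positive constant when $|e_j+u|\le r_0$, and then $-e_j\ge u/2+1$. For $j\ge j(g)$, (5.1) and (5.3) therefore bound the first term below by

$$e^{-CR}\,\Psi(x+u/2+1)-B\,\Psi(x+u/2).\tag{5.4}$$

The normal hazard rate at $t$ is at least $t$. Since $x\le0$, the ratio of the two values of $\Psi$ in (5.4) is at least $\exp\{2l(z-u/2-1)\}$. Take $z=u/2+1+C'J$ with $C'$ large. As $lJ=R$, the expression (5.4) is then at least $\frac12e^{-CR}\Psi(x)>0$. The second term has the same bound, with $x=-\bar g_j-\omega_j$.

Thus $S_j'$ has risk at most $v$ when $j>j(g)$. When $j=j(g)$, (5.2) gives $x\ge-\Delta$ in one of the two terms. The risk is then at most $v-\epsilon$, where we may take

$$\epsilon=\exp\big\{-C\big(RJ+R^{2s+1}J^{-3}\big)\big\}.$$

When $j<j(g)$, the risk is at most $B$.

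Finally choose $j$ at random, independently of the data, and use $S_j'$. Let the probabilities $\pi_j$ be proportional to $(\epsilon/4B)^{J+1-j}$. Then $B\sum_{i<j}\pi_i\le\epsilon\pi_j/2$. For every $g$ the risk is therefore at most

$$v-\tfrac12\epsilon\,\pi_{j(g)}\le v-\exp\big\{-C\big(RJ^2+R^{2s+1}J^{-2}\big)\big\}\le v-\exp(-CR^{s+1}).$$

Letting $v$ decrease to $v_R$ proves Theorem 3. ∎

**Remark 2.** The optimal order $\psi_n$ goes back to Farrell [3] and Stone [4]. Sacks and Ylvisaker [5] found optimal kernels for classes defined by a Taylor remainder.

The closest earlier result is that of Sacks and Strawderman [6], who showed that linear minimax estimators can be improved under squared error. Theorem 1 applies to all estimators in a window of order $b_n$, including nonlinear improvements of linear ones, and to all losses at once.

Donoho and Liu [7], Donoho [8], and Armstrong and Kolesár [9] bound what can be gained over linear procedures. Further lower bounds on the constant are given in [10]. We know of no earlier comparison, at the level of the exact constant, between all estimators in a window and all estimators whatever.

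**Remark 3.** Several tools used here are known. The passage to white noise and the rescaling in Section 2 follow the ideas of Low [11] and of Donoho and Low [12]. Improving an equivariant estimator conditionally on the residual, as in (2.2), is in the manner of Brewster and Zidek [13]. The splitting in Section 4 is the Gaussian randomization of [14]. Matching moments of Gaussian mixtures is familiar from lower bounds such as those of [15]. The two iterated constructions of Sections 4 and 5 appear to be new.

## 6. Concluding Remarks

In dimension one, the conditions (2.27), (3.5) and (4.8) of [1] each say that $\alpha>1/(2s+1)$. By the Corollary, $V(n^{-\alpha})$ contains an asymptotically minimax sequence exactly when $\alpha<1/(2s+1)$. At the boundary the optimal rate is attainable, but the optimal constant is not, whatever fixed multiple of $n^{-\alpha}$ is used.

Lemma 2 and Section 3 use only that the class on each ball is invariant under addition of polynomials and has remainders bounded by $|x|^s$. In the limit problem, therefore, the minimax risk also decreases strictly with the window for a ball of a Hölder seminorm. Section 4 uses a special feature of the classes of [1]: functions admissible on disjoint sets can be joined freely.

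We have identified $v_\infty(w)$ as the value of the limit problem, but have not evaluated it in closed form. The two exponents in Theorem 3 do not match, and the true one remains open. For $k\ge2$ we have shown only that $-\log(v_R-v_\infty)$ lies between multiples of $\log^2R$ and $R^{2s+d}$ for large $R$.

## References

1. Weiss, L., and J. Wolfowitz: Estimation of a density function at a point. Z. Wahrscheinlichkeitstheorie verw. Geb. **7**, 327–335 (1967).
2. van der Vaart, A. W.: Asymptotic Statistics. Cambridge University Press 1998.
3. Farrell, R. H.: On the best obtainable asymptotic rates of convergence in estimation of a density function at a point. Ann. Math. Statist. **43**, 170–180 (1972).
4. Stone, C. J.: Optimal rates of convergence for nonparametric estimators. Ann. Statist. **8**, 1348–1360 (1980).
5. Sacks, J., and D. Ylvisaker: Asymptotically optimum kernels for density estimation at a point. Ann. Statist. **9**, 334–346 (1981).
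6. Sacks, J., and W. Strawderman: Improvements on linear minimax estimates. In: Statistical Decision Theory and Related Topics III, Vol. 2, 287–304. Academic Press 1982.
7. Donoho, D. L., and R. C. Liu: Geometrizing rates of convergence, III. Ann. Statist. **19**, 668–701 (1991).
8. Donoho, D. L.: Statistical estimation and optimal recovery. Ann. Statist. **22**, 238–270 (1994).
9. Armstrong, T. B., and M. Kolesár: Optimal inference in a class of regression models. Econometrica **86**, 655–683 (2018).
10. Takatsu, K., and A. K. Kuchibhotla: Generalized van Trees inequality: local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437 (2024).
11. Low, M. G.: Renormalization and white noise approximation for nonparametric functional estimation problems. Ann. Statist. **20**, 545–554 (1992).
12. Donoho, D. L., and M. G. Low: Renormalization exponents and optimal pointwise rates of convergence. Ann. Statist. **20**, 944–970 (1992).
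13. Brewster, J. F., and J. V. Zidek: Improving on equivariant estimators. Ann. Statist. **2**, 21–38 (1974).
14. Rasines, D. G., and G. A. Young: Splitting strategies for post-selection inference. Biometrika **110**, 597–614 (2023).
15. Lepski, O., A. Nemirovski, and V. Spokoiny: On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields **113**, 221–253 (1999).
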